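# Semiglobal contractivity and global asymptotic stability are undecidable for tanh Hopfield neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the convergence properties of a neural ordinary differential equation (NODE) can be determined from its weights. The systems considered have one hidden layer, the tanh activation, rational parameters and any number of neurons. Three negative results are proven. First, no algorithm decides whether such a system with ten states is semiglobally contractive, when the linear part is allowed to be singular. Second, no algorithm decides whether the origin of the classical Hopfield network $\dot v=-v+W\tanh v$ is globally asymptotically stable; the hard instances have a nonhyperbolic equilibrium. Third, among systems with linear part $-I$, those that are semiglobally contractive for every constant input do not form a recursively enumerable set. Hence no sound class of machine-checkable certificates, including matrix inequalities and neural Lyapunov functions, is complete for this last property. The proofs use the fact that tanh networks reproduce odd polynomial dynamics to any order at the origin. For the first two results, the tape of a Turing machine is stored in the monodromy of a complex differential equation.

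## I. Introduction

A common way to control an unknown nonlinear system is to fit a neural network (NN) to its drift and then analyze the resulting NODE. Yin, De Persis, Jayawardhana and Sánchez Escalonilla Plaza [1] identify the question on which this approach rests: can the properties of a NODE be determined from the network? For tanh networks they give a linear matrix inequality (LMI) that is sufficient for contractivity. They note that it is unaffected by a constant bias in the control, and they propose neural Lyapunov functions as a way to cover more systems.

Contraction analysis [2] is one of many sources of sufficient conditions for Hopfield networks [3]. Such conditions range from diagonal stability [4] to non-Euclidean norms [5] and LMIs that are sharp within a class of multipliers [6]. Learned contraction metrics can also be verified by interval methods [7]. It is natural to ask whether these refinements can end in an exact test.

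The closest negative results concern other models. Blondel, Bournez, Koiran and Tsitsiklis [8] proved that stability is undecidable for discrete-time saturated linear networks, and Korda [9] transferred this to ReLU controllers. Kilian and Siegelmann [10] simulated Turing machines by discrete-time sigmoidal networks. In continuous time, polynomial systems can simulate properly initialized Turing machines, using unbounded variables [11] or their compactification [12]. Recently, Bournez, Cohen and Wurm [13] proved undecidability of a discretized reachability problem for piecewise affine NODEs and left the tanh case open.

Two obstacles separate these results from continuous-time tanh networks. The activation has no linear or polynomial piece on which to do exact arithmetic. Moreover, global convergence concerns every initial state, including those from which a simulation would make errors.

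In this paper, we overcome both obstacles for single-hidden-layer tanh NODEs with rational parameters and no bound on the number of neurons.

1. Semiglobal contractivity is undecidable for ten states, with biases and a singular linear part allowed (Theorem 3.5).
2. Global asymptotic stability, not necessarily exponential, is undecidable for $\dot v=-v+W\tanh v$ (Theorem 3.6).
3. With linear part $-I$, semiglobal contractivity for every constant input is undecidable, and no sound certificate scheme is complete for it (Theorem 3.8 and Corollary 3.9).

To our knowledge, these are the first undecidability results for stability or contraction of continuous-time tanh networks. We do not settle contractivity of a single autonomous network with Hurwitz linear part.

Several ingredients are borrowed. The use of machine mortality follows [8], the Cantor coding of a tape follows Moore [14], and the two-register clock follows Branicky [15]. Computing with small signals near a fixed point appears in [10]. Recovering monomials from differences of activations is classical [16], and Diophantine encodings in dynamics appear in [17]. Our main device makes the tape operations depend only on the homotopy class of a path, so that they stay exact when the rest of the machine is approximated.

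Section II gives the preliminaries and the problem formulation. Section III contains the main results. Two examples are given in Section IV, and Section V concludes.

## II. Preliminaries and problem formulation

*Notation.* The norm $\|\cdot\|$ is Euclidean, $\mathbb S^8$ is the unit sphere of $\mathbb R^9$, $\mathbb N=\{0,1,\dots\}$, and $\mathbb C$ is identified with $\mathbb R^2$. Scalar functions act on vectors componentwise. GAS stands for globally asymptotically stable. All constructed polynomials have rational coefficients in real coordinates. Constants used in a construction, including those in $O(\cdot)$, have bounds computable from its input.

As in the Hopfield case of [1], consider
$$\dot x=Ax+W^2\tanh(W^1x+b^1)+b^2+gu, \tag{1}$$
where all matrices and biases are rational. Until Section III-C we take $u=0$.

**Definition 2.1.** Following [1], an autonomous system is *contractive* in a forward invariant set $\mathcal C$ if there are $c,\alpha>0$ such that all solutions starting in $\mathcal C$ satisfy
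$$\|x_1(t)-x_2(t)\|\le ce^{-\alpha t}\|x_1(0)-x_2(0)\|,\qquad t\ge0.$$
It is *semiglobally contractive* if every bounded set lies in such a set $\mathcal C$.

**Fact 2.2.** A smooth system with a globally attractive equilibrium at which the Jacobian is Hurwitz is semiglobally contractive. Conversely, if a system is contractive in $\mathcal C$, every trajectory in $\mathcal C$ converges.

*Proof.* The Lyapunov equation gives a small invariant ellipsoid in which the system is contractive. All trajectories from a closed ball enter it by a common time $T$. Their union with the ellipsoid is compact and forward invariant, and the flow is Lipschitz on this union for $t\le T$. This proves the first claim. For the second, comparing $x(t)$ with $x(t+s)$, $s\in[0,1]$, shows that $x(t)$ is Cauchy. $\square$

A deterministic one-tape Turing machine is *mortal* if it halts from every state and every bi-infinite tape, and *immortal* otherwise. We use Tarski's decision procedure for polynomial inequalities and the following results.

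**Fact 2.3.**

(a) No algorithm decides whether a Turing machine is mortal [18].

(b) The integer polynomials in nine variables with no zero in $\mathbb N^9$ do not form a recursively enumerable set (Matiyasevich's nine unknowns theorem, proved in [19]).

(c) If the origin is asymptotically stable for a homogeneous polynomial field of degree $d$, it remains so after adding a smooth term $O(\|x\|^{d+1})$ [20].

(d) If $v^*$ is GAS for $\dot v=f_2(v)$, $x^*$ is GAS for $\dot x=f_1(x,v^*)$, and all trajectories of the smooth cascade $\dot x=f_1(x,v)$, $\dot v=f_2(v)$ are bounded, then $(x^*,v^*)$ is GAS [21].

The next lemma replaces a polynomial field by a network, with high accuracy at the origin and no new dynamics far away. The parameter $v$ may be absent.

**Lemma 2.4.** Let $P(X)\in\mathbb R^n$ be an odd polynomial map of $X=(x,v)$, where $x\in\mathbb R^n$ and $v$ ranges over a subset of the unit ball. Let $R\ge1$ be rational, and assume $x^\top P\le0$ for $\|x\|\ge R$. For every $N\in\mathbb N$ and rational $\epsilon>0$, one can compute a rational network
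$$f(X)=-\lambda x+W^2\tanh(W^1X),\qquad \lambda>0,$$
such that
$$\|f-P\|,\ \|Df-DP\|\le\epsilon\|X\|^N\quad(\|x\|\le R),\qquad x^\top f<0\quad(\|x\|\ge R). \tag{2}$$
If $v$ is absent, $W^1$ has full column rank.

*Proof.* Choose $d=2m-1>\max\{N+1,\deg P\}$ and set $\tilde P=P-\gamma\|x\|^{d-1}x$. Take $\gamma>0$ so small that this change uses at most half of the tolerance in (2).

The odd Taylor coefficients of tanh are nonzero rationals. A Vandermonde system therefore gives, for each odd $j\le d$, a rational combination $\phi_j$ of $\tanh s,\dots,\tanh ms$ with $\phi_j(s)=s^j+O(s^{d+2})$.

We first show that $\psi(s)=s-\phi_1(s)$ is strictly increasing. Write $\phi_1(s)=\sum_{j=1}^mc_j\tanh(js)/j$. The Vandermonde conditions say that $\sum_jc_j\Phi(j^2)=\Phi(0)$ for all real polynomials $\Phi$ of degree less than $m$. Apply this to
$$\Phi(\mu)=\frac1{\mu s^2+a^2}\Big(1-\prod_{j=1}^m\frac{(j^2-\mu)s^2}{j^2s^2+a^2}\Big),$$
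and use $\tanh s=\sum_{l\ge0}2s/(s^2+a_l^2)$, where $a_l=(l+\frac12)\pi$. We obtain
$$\psi(s)=\sum_{l\ge0}\frac{2s}{a_l^2}\prod_{j=1}^m\frac{j^2s^2}{j^2s^2+a_l^2}, \tag{3}$$
which is odd and strictly increasing.

By polarization, $\tilde P(X)=\sum_iw_i(q_i^\top X)^{j_i}$ with rational vectors $w_i,q_i$ and odd $j_i\le d$. For rational $0<\eta\le1$, put
$$f_\eta(X)=\sum_iw_i\eta^{-j_i}\phi_{j_i}(\eta q_i^\top X).$$
With $C$ independent of $\eta$, we have everywhere
$$\|f_\eta-\tilde P\|\le C\eta^2\|X\|^{d+2},\quad \|Df_\eta-D\tilde P\|\le C\eta^2\|X\|^{d+1},\quad \|f_\eta\|\le C\eta^{-d}.$$
For $\|x\|\ge R$ we have $x^\top\tilde P\le-\gamma\|x\|^{d+1}$ and $\|X\|\le2\|x\|$. Hence $x^\top f_\eta<0$ for $R\le\|x\|\le r_1/\eta$, with $r_1>0$ independent of $\eta$.

By (3), $x^\top\psi(\eta x)\ge0$ everywhere. For $\|x\|\ge r_1/\eta$, the largest coordinate gives $x^\top\psi(\eta x)\ge\|x\|\psi(r_1/\sqrt n)/\sqrt n$. Thus
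$$f=f_\eta-C_1\eta^{-d}\psi(\eta x)$$
satisfies the last condition in (2) for a large integer $C_1$ independent of $\eta$. The added term is $O(\eta^2\|x\|^{d+2})$, with derivative $O(\eta^2\|x\|^{d+1})$. The other conditions therefore hold for small $\eta$. The neurons $\tanh(\eta x_i)$ give the rank claim. $\square$

We also need a tracking estimate.

**Lemma 2.5.** Let $H,E$ be smooth fields on a closed submanifold of a Euclidean space, and let $y^*$ solve $y'=H(y)$ on $[0,T]$. Suppose that, whenever $\|y-y^*(\tau)\|\le1$,
$$\|H(y)-H(y^*(\tau))\|\le L\|y-y^*(\tau)\|,\qquad \|E(y)\|\le\tfrac12e^{-(L+1)(T-\tau)}.$$
Then the solution of $y'=H(y)+E(y)$ with $y(0)=y^*(0)$ stays within $1/2$ of $y^*$ on $[0,T]$.

*Proof.* While the distance is at most one, Gronwall's inequality bounds it by $\frac12\int_0^\tau e^{L(\tau-s)-(L+1)(T-s)}ds\le\frac12$. $\square$

Our problem is whether an algorithm can determine, from the parameters of (1), that the system is semiglobally contractive or GAS, or can at least confirm this whenever it is true.

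## III. Main result

We first encode a Turing machine in a polynomial flow on a sphere and insert this flow into autonomous NODE systems. We then treat constant inputs.

### A. Turing machines as polynomial flows

Consider the complex differential equation
$$(z^2-1)\frac{d\sigma}{dz}=2\mathrm i(z\sigma-1). \tag{4}$$
Continuing its solutions along a loop in $\mathbb C\setminus\{\pm1\}$ based at $0$ transforms $\sigma(0)$ by an affine bijection. This map depends only on the homotopy class of the loop. Let $T_\pm$ be the maps for the counterclockwise circles $|z\mp1|=1$. Their coefficients can be computed to any precision.

**Lemma 3.1.** The maps $T_\pm$ have multiplier $e^{-2\pi}$ and distinct fixed points.

*Proof.* The homogeneous equation has the solution $(1-z^2)^{\mathrm i}$, which gives the multipliers. The points $1,-1,\infty$ are regular singular, with exponents $\mathrm i,\mathrm i,-2\mathrm i$. None is an integer, so (4) has a holomorphic power series solution at each point. It is the only single-valued solution near that point, and its values at the three points are $1,-1,0$, respectively.

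A common fixed point of $T_\pm$ would give a single-valued solution on $\mathbb C\setminus\{\pm1\}$. That solution would be holomorphic and nonconstant on the Riemann sphere, which is impossible. $\square$

Let $\mathbb D$ be the closed disc centered midway between the fixed points, with radius equal to their distance. Then $T_+(\mathbb D)$ and $T_-(\mathbb D)$ are disjoint and lie in the interior of $\mathbb D$. Number the tape letters $1,2,\dots$, and set
$$T_a=T_+^a\circ T_-,\qquad \mathbb D_a=T_a(\mathbb D),\qquad T_w=T_{w_1}\circ\dots\circ T_{w_l}$$
for a letter $a$ and a word $w$. The discs $\mathbb D_a$ are disjoint.

The *code* of an infinite sequence is the point common to all $T_w(\mathbb D)$, where $w$ runs over its prefixes. Codes of sequences beginning with $a$ lie in $T_a(T_+\mathbb D)$, which is interior to $\mathbb D_a$. Choose closed rational discs $B_a\supseteq T_a(T_+\mathbb D)$ and a rational $\eta>0$ such that the $2\eta$-neighborhood of $B_a$ lies in $\mathbb D_a$.

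To handle points that are not codes, call a sequence *compatible* with $\sigma\in\mathbb D$ if every word $w$ with $\sigma\in T_w(\mathbb D)$ is a prefix of it. These words form a chain, so a compatible sequence exists. If $\sigma\in\mathbb D_a$, any compatible sequence begins with $a$. Replacing that letter by a word $w$ gives a sequence compatible with $T_wT_a^{-1}\sigma$.

**Lemma 3.2.** From a Turing machine one can compute a polynomial field $F$ and a polynomial $h$ on $\mathbb R^8$, with $\{h\ge0\}$ compact, such that:

(i) if the machine is mortal, no forward orbit of $F$ stays in $\{h\ge0\}$;

(ii) if it is immortal, some forward orbit stays in $\{h\ge1\}$.

*Proof. Step 1: moves as loops.* Split the tape into two sequences: the cells left of the head, read outwards, and the cells from the head rightwards. Call $(s,a,b)$ a *move* if the machine does not halt in state $s$ when these sequences begin with $a,b$. Number the moves $1,\dots,J$; we may assume $J\ge1$.

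Move $j$ leads to a state $s_j$ and replaces the first letter of each sequence by a word of length at most two. Its effect on the code of sequence $m\in\{1,2\}$ has the form $T_wT_a^{-1}$. This is the continuation map of a polygonal loop $\gamma_{jm}:[\pi,2\pi]\to\mathbb C\setminus\{\pm1\}$. Call $(j,a,b)$ *live* if $(s_j,a,b)$ is a move, and let $N(j,a,b)$ be the number of that move.

Choose $\epsilon_1>0$ with two properties. All the loops stay more than $2\epsilon_1$ from $\pm1$. Any solution of (4) on $|z|\le\epsilon_1$ that takes a value in $\mathbb D$ varies there by at most $\eta/2$.

Next choose $R$ so that continuing any $\sigma(0)\in\mathbb D$ along a path uniformly $\epsilon_1$-close to one of the loops keeps $|\sigma|\le R-1$. By homotopy invariance, this bound does not depend on the length of the path.

*Step 2: the field.* The state is
$$y=(z_0,p,q,\sigma_1,\sigma_2)\in\mathbb C\times\mathbb R^2\times\mathbb C^2,$$
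and $\theta=\arg z_0$ is a clock. We work in the region
$$\tfrac12<|z_0|<2,\qquad |p|,|q|<J+1,\qquad |\sigma_m|<R. \tag{5}$$
Choose the following computable continuous functions.

- The function $\tilde N(q,\sigma_1,\sigma_2)\in[1,J]$ equals $N(j,a,b)$ whenever $(j,a,b)$ is live, $|q-j|\le1/3$, $\sigma_1\in\mathbb D_a$ and $\sigma_2\in\mathbb D_b$.
- The functions $\alpha_1(\theta),\alpha_2(\theta)\ge0$ have integral one and are supported in $[0,\pi/2]$ and $[\pi/2,\pi]$, respectively.
- The function $\Gamma_m(\theta,q)$, periodic in $\theta$, vanishes for $\theta\in[0,\pi]$. It equals $\gamma_{jm}(\theta)$ for $\theta\in[\pi,2\pi]$ and $|q-j|\le1/3$.

Take $\Lambda$ with $(2J+2)e^{-\Lambda}\le10^{-2}$. Using Bernstein polynomials, compute polynomials $P_1,P_2$ within $10^{-3}$ of $\Lambda\alpha_1(\tilde N-p)$ and $\Lambda\alpha_2(p-q)$ on (5). Compute also complex-valued polynomials $z_m(y)$ within $\epsilon_1$ of $\Gamma_m$. Define
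$$\dot z_0=\mathrm iz_0,\qquad \dot p=P_1,\qquad \dot q=P_2,\qquad \dot\sigma_m=\frac{2\mathrm i(z_m\sigma_m-1)}{z_m^2-1}\dot z_m. \tag{6}$$
We choose $z_m$ to depend only on $(z_0,q)$, so the chain rule expresses $\dot z_m$ as a polynomial in $y$. Along every solution, $\sigma_m$ is exactly the continuation of a solution of (4) along $z_m(t)$.

Multiplying (6) by $\Omega=|z_1^2-1|^2|z_2^2-1|^2$ gives the polynomial field $F$.

*Step 3: one revolution.* Call a state with $\theta=0$ *ready* if, for some live $(j,a,b)$,
$$|q-j|<\tfrac14,\qquad \operatorname{dist}(\sigma_1,B_a)<\eta,\qquad \operatorname{dist}(\sigma_2,B_b)<\eta.$$
Let $\hat\sigma_m$ be the value obtained by continuing $\sigma_m$ along the segment from $z_m$ to $0$. Then $\hat\sigma_1\in\mathbb D_a$ and $\hat\sigma_2\in\mathbb D_b$. Put $j'=N(j,a,b)$ and follow (6), as long as it stays in (5).

For $\theta\in[0,\pi/2]$, the register $q$ moves by less than $0.01$, and $\sigma_1,\sigma_2$ stay in $\mathbb D_a,\mathbb D_b$. Thus $\tilde N=j'$, and this phase ends with $|p-j'|\le0.02$.

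For $\theta\in[\pi/2,\pi]$, we have $|p-j'|\le0.03$, and this phase ends with $|q-j'|\le0.05$.

For $\theta\in[\pi,2\pi]$, we have $|q-j'|\le0.06$. Hence $z_m$ stays within $\epsilon_1$ of $\gamma_{j'm}$. The revolution therefore transforms each $\hat\sigma_m$ exactly as move $j'$ prescribes.

*Step 4: the polynomial $h$.* Let $\mathcal O$ consist of the points of (5) with $\Omega>0$, except those with $\theta=0$ that are not ready. This set is open, bounded and semialgebraic.

Suppose a forward orbit of $F$ stays in a compact subset of $\mathcal O$. Then it makes infinitely many revolutions. At its first ready state, take the machine state $s_j$ and tape sequences compatible with $\hat\sigma_1,\hat\sigma_2$. By Step 3 and preservation of compatibility, each revolution corresponds to one more step of this configuration. The machine is therefore immortal.

Conversely, take a run that never halts, and let $j$ be its first move. Start with $z_0=1$, $p=q=j$, and $\hat\sigma_m$ equal to the codes of the sequences after that move. By Step 3 and induction, the solution satisfies
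$$|z_0|=1,\qquad p,q\in[\tfrac12,J+\tfrac12],\qquad |\sigma_m|\le R-1,\qquad |z_m\mp1|\ge\epsilon_1.$$
Whenever $\theta=0$, it is ready with margins $1/8$ and $\eta/2$. Its speed has a computable bound. It therefore stays in
$$Y=\{y:\operatorname{dist}(y,\mathbb R^8\setminus\mathcal O)\ge\eta'\}$$
for a rational $\eta'>0$ computable without knowing the run.

There is a polynomial $h$ with $h\ge1$ on $Y$ and $h<0$ outside $\mathcal O$. Indeed, if $\mathcal O$ lies in the ball of integer radius $R'$, apply Weierstrass approximation on the ball of radius $3R'$ and subtract a high even power of $\|y\|/(2R')$. Enumeration and Tarski's procedure find such an $h$. The set $\{h\ge0\}$ is a compact subset of $\mathcal O$, so (i) and (ii) follow. $\square$

**Proposition 3.3.** From a Turing machine one can compute an even $k\ge2$, a homogeneous polynomial field $G$ on $\mathbb R^9$ of degree $2k+1$ with $x^\top G(x)=0$, and a homogeneous polynomial $\rho$ of degree $2k$. The solutions of $\xi'=G(\xi)$ on $\mathbb S^8$ have the following properties.

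(i) If the machine is mortal, there is $C_0\ge0$ such that every solution satisfies $\int_0^T\rho(\xi)\,d\tau\le C_0-T$ for all $T\ge0$.

(ii) If it is immortal, some solution $\xi^*$ satisfies $\rho(\xi^*(\tau))\ge1$ for all $\tau\ge0$.

The constant $C_0$ need not be computable and is never used in a construction.

*Proof.* Write $x=(x_0,\bar x)$ and $y=\bar x/x_0$. Choose $k$ even with $2k-2>\deg h+\deg F$, and define the polynomials
$$\tilde F=\big(0,\ x_0^{2k-1}h(y)F(y)\big),\quad G=\|x\|^2\tilde F-(x^\top\tilde F)x,\quad \rho_0=\|x\|^2x_0^{2k-2}h(y).$$
On the sphere, every zero of $\rho_0$ is an equilibrium of $G$. Thus $\rho_0$ has constant sign along each orbit. Where $x_0\ne0$, differentiation gives $y'=\rho_0F(y)$. When $\rho_0>0$, the integral $\int\rho_0\,d\tau$ is therefore the time spent by an orbit of $F$ in $\{h>0\}$.

If the machine is mortal, Lemma 3.2 and compactness bound this time uniformly. Hence (i) holds for $\rho=K_0\rho_0-\|x\|^{2k}$ and any $K_0>0$. Take $K_0=2(1+R'^2)^{k-1}$, where $\|y\|\le R'$ on $\{h\ge0\}$. Since $x_0^2=1/(1+\|y\|^2)$ on the sphere, (ii) holds as well. $\square$

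**Remark 3.4.** The homogeneous field $G(x)+\rho(x)x$ is GAS for a mortal machine and unstable for an immortal one. Thus stability of equilibria of rational polynomial fields, whose decidability was asked about by Arnold [22], is undecidable. This is only an intermediate step here, and no priority is claimed for it.

### B. Autonomous neural ordinary differential equations

#### 1) Semiglobal contractivity

In the first construction, the machine runs in the direction of a vector that tends to zero. The errors of the network then become integrable. An additional state records the integral of $\rho$.

**Theorem 3.5.** From a Turing machine one can compute an autonomous system (1) with ten states and $A=\operatorname{diag}(-\lambda I_9,0)$, $\lambda>0$, such that:

(i) if the machine is mortal, the system is semiglobally contractive;

(ii) if it is immortal, some trajectory from the unit ball is unbounded.

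Consequently, semiglobal contractivity of (1) is undecidable. So is the existence of a forward invariant set that contains the unit ball and in which (1) is contractive.

*Proof. Construction.* Let the integer $L$ be a Lipschitz constant of $(G,\rho)$ on $\mathbb S^8$, and put $K=L+1$. Apply Lemma 2.4 to $G(x)-K\|x\|^{2k}x$, with $R=1$, $N=2k+2$ and $\epsilon=1/2$. The resulting network $f$ satisfies $x^\top f(x)<0$ for all $x\ne0$.

To reproduce the even polynomial $\rho$, use
$$\chi(s)=\sum_{j=0}^{2k}(-1)^j\binom{2k}{j}\tanh(1+js)=\tanh^{(2k)}(1)s^{2k}+O(s^{2k+1}).$$
The leading coefficient is nonzero, because it is a nonzero integer polynomial evaluated at the transcendental number $\tanh1$. Write $\rho$ as a rational combination of $2k$th powers of linear forms, replace each power by $\chi$, and multiply by a suitable integer. This gives a rational network
$$\rho_1(x)=\beta\rho(x)+O(\|x\|^{2k+1}),\qquad \beta\ge(k+1)K.$$
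Define also
$$\nu(\zeta)=2\tanh2\zeta-\tanh\zeta-1=\frac{2(e^{4\zeta}-2e^{2\zeta}-1)}{(1+e^{2\zeta})(1+e^{4\zeta})}. \tag{7}$$
This function has the sign of $\zeta-\zeta^*$, where $\zeta^*=\frac12\ln(1+\sqrt2)$ is a simple zero. It tends to $-2$ at $-\infty$ and is $O(e^{-2\zeta})$ at $+\infty$. The NODE is
$$\dot x_i=f_i(x)-\tanh(\zeta+x_i)+\tanh\zeta,\qquad \dot\zeta=\rho_1(x)-\nu(\zeta). \tag{8}$$

Since $x^\top\dot x\le x^\top f(x)$, every solution has $x(t)\to0$. Put $\mu=\operatorname{sech}^2\zeta$. The Jacobian at the equilibrium $(0,\zeta^*)$ is $\operatorname{diag}(-\mu I,-\nu'(\zeta^*))$, which is Hurwitz.

Write $r=\|x\|$ and $\xi=x/r$. We have $e^{-2|s|}\le\operatorname{sech}^2(\zeta+s)/\mu\le e^{2|s|}$. For $0<r\le1$, it follows that $\dot r\le-\frac18r(r^{2k}+\mu)$ and, uniformly in $\zeta$,
$$\begin{aligned}\dot\xi&=r^{2k}G(\xi)+O\big(r(r^{2k}+\mu)\big),\\ \dot r/r&=-Kr^{2k}+O(r^{2k+1}+\mu),\\ \dot\zeta&=\beta r^{2k}\rho(\xi)-\nu(\zeta)+O(r^{2k+1}).\end{aligned} \tag{9}$$
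Introduce the time $\tau$ by $d\tau=r^{2k}dt$.

*Mortal case.* Solutions with $x=0$ converge to the equilibrium, so let $x\ne0$. The errors in the first and third lines of (9) are $O(-\dot r)$, hence integrable.

If $\tau\to\infty$, Gronwall's inequality shows that $\xi$ approaches an exact orbit of $G$ on late $\tau$-intervals of length $C_0+1$. By Proposition 3.3(i), the integral of $\rho(\xi)$ over every sufficiently late such interval is nonpositive. Therefore
$$\sup_{t_1\le t_2}\int_{t_1}^{t_2}\rho_1(x(t))\,dt<\infty.$$
This bound is immediate if $\tau$ stays bounded.

Since $\nu\ge0$ above $\zeta^*$, the state $\zeta$ is bounded above. Now $\rho_1(x(t))\to0$ and (7) give $\zeta(t)\to\zeta^*$. Fact 2.2 proves (i).

*Immortal case.* Use the coordinates $(\xi,\ell,w)=(\xi,K^{-1}\ln r,\zeta/\beta)$. For $r\le1$ and $\zeta\ge0$, (9) becomes
$$(\xi,\ell,w)'=\big(G(\xi),-1,\rho(\xi)\big)+O\big(r+e^{-2\zeta}r^{-2k}\big).$$
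For $a\ge1$, the unperturbed system has the solution
$$\xi^*(\tau),\qquad \ell^*(\tau)=-a-\tau,\qquad w^*(\tau)=a+\int_0^\tau\rho(\xi^*)\ge a+\tau.$$
Within distance one of it, the perturbation is $O(e^{-K(a+\tau)})$, because $\beta\ge(k+1)K$. Compute $a$ so that the perturbation is at most $\frac12e^{-K\tau}$.

Lemma 2.5, applied in reversed time, gives for every $T$ a solution within $1/2$ of the reference on $[0,T]$. A limit point of their initial states gives a solution that stays this close for all $\tau\ge0$. Along it, $\zeta\to\infty$.

Its initial state has $r\le1$ and $|\zeta|\le\beta(a+1)$. Dividing the state of (8) by a computable integer puts it in the unit ball. This proves (ii), and undecidability follows from Facts 2.2 and 2.3(a). $\square$

#### 2) Global asymptotic stability

We now remove the biases and take $A=-I$, so all trajectories are bounded. An immortal run will drive the state away from the origin. A monotone ratio will nevertheless force every trajectory to return, whatever errors the simulation makes. The resulting behavior resembles Vinograd's attractive but unstable equilibrium [23].

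**Theorem 3.6.** From a Turing machine one can compute a rational NODE
$$\dot X=-X+W^2\tanh(W^1X),\qquad X\in\mathbb R^{10}, \tag{10}$$
all of whose trajectories converge to the origin, and whose origin is stable if and only if the machine is mortal. Moreover, no algorithm decides, given a rational square matrix $W$ of arbitrary size, whether the origin of
$$\dot v=-v+W\tanh v \tag{11}$$
is GAS.

*Proof. Construction.* Write $X=(x,w)\in\mathbb R^9\times\mathbb R$ and put
$$S=\|X\|^2,\qquad \Delta=(\|x\|^2-w^2)^k\ge0.$$
Let the integer $\bar\rho$ bound $|\rho|$ on $\mathbb S^8$, and set $M=2+2^k\bar\rho$. Let the integer $L$ be a Lipschitz constant, for $|z|\le2$, of
$$\xi'=G(\xi),\qquad z'=z(1-z^2)^k,\qquad \ell'=\rho(\xi)-M(1-z^2)^k. \tag{12}$$
With $K=L+1$, define
$$\begin{aligned}P_0(X)&=\big(G(x),\ \Delta w\big)+K\big(\rho(x)-M\Delta\big)X,\\ P(X)&=P_0(X)+S^{k+1}\big((0,w)-2X\big).\end{aligned}$$
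The field $P_0$ is homogeneous of degree $2k+1$.

Let $\mathcal K$ be the cone where $\|x\|\ge\|X\|/2$ and $|w|\ge\|X\|/2$. Outside it, $\Delta\ge2^{-k}S^k$. The choice of $M$ then gives
$$X^\top P_0\le-2^{-k}S^{k+1},\qquad X^\top P\le-S^{k+2}\qquad(X\notin\mathcal K). \tag{13}$$
Everywhere, $X^\top P\le K\bar\rho S^{k+1}-S^{k+2}$. Lemma 2.4 thus applies with $R^2\ge\max\{1,K\bar\rho\}$, $N=2k+3$ and $\epsilon=1/8$. We study $\dot X=f(X)$ for the resulting network. Rescaling time by $\lambda$ gives the form (10).

*Attractivity.* Every trajectory enters the ball $\|X\|\le R$ and stays there. In this ball, (13) gives $X^\top f\le-\frac78S^{k+2}$ outside $\mathcal K$. In $\mathcal K\setminus\{0\}$, the radial terms cancel from the ratio $|w|/\|x\|$, and
$$\frac d{dt}\ln\frac{|w|}{\|x\|}\ge\Delta+S^{k+1}-\frac18\|X\|^{2k+3}\Big(\frac1{|w|}+\frac1{\|x\|}\Big)\ge\frac12S^{k+1}. \tag{14}$$
The cone corresponds to $1/\sqrt3\le|w|/\|x\|\le\sqrt3$. By (14), a trajectory that leaves it cannot return. If a trajectory eventually stays outside, it converges to zero. If it eventually stays inside, (14) gives $\int S^{k+1}dt<\infty$, and Barbalat's lemma gives convergence.

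*Mortal case.* Consider first $\dot X=P_0(X)$, and put $\tau(t)=\int_0^t\|x\|^{2k}dt$. If $x\ne0$, its direction solves $\xi'=G(\xi)$ exactly. Since $\Delta\ge0$, Proposition 3.3(i) gives
$$\|x(t)\|\le e^{K(C_0-\tau(t))}\|x(0)\|.$$
By (13), $\|X\|$ decreases whenever $\|X\|>2\|x\|$. Thus $\|X(t)\|\le2e^{KC_0}\|X(0)\|$.

If $\tau(t)\to\infty$, then $x(t)\to0$. If $\tau$ is bounded, the same follows from Barbalat's lemma. In either case, (13) then gives $X(t)\to0$. Hence $P_0$ is asymptotically stable. Since $f=P_0+O(\|X\|^{2k+3})$, Fact 2.3(c) shows that $f$ is asymptotically stable too.

*Immortal case.* Put $r=\|x\|$ and use $(\xi,z,\ell)=(x/r,w/r,K^{-1}\ln r)$ and $d\tau=r^{2k}dt$. For $|z|\le2$ and small $r$, the network is (12) plus $O(r^2)$. On $[0,T]$, take the reference solution
$$\xi^*(\tau),\qquad z^*=1,\qquad \ell^*(\tau)=-a-\int_\tau^T\rho(\xi^*)\le-a-(T-\tau).$$
For a large $a$ independent of $T$, Lemma 2.5 applies. It gives a trajectory that starts with $\|X\|\le\sqrt2e^{-K(a+T)}$ and reaches $\|X\|\ge e^{-K(a+1)}$. Since $T$ is arbitrary, the origin is unstable.

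*The classical network.* Set $W=W^1W^2$. Since $W^1$ has full column rank, write uniquely $v=W^1X+v^\perp$, with $v^\perp$ orthogonal to its range. Then (11) becomes
$$\dot X=-X+W^2\tanh(W^1X+v^\perp),\qquad \dot v^\perp=-v^\perp.$$
All trajectories are bounded. By Fact 2.3(d) and invariance of $v^\perp=0$, (11) is GAS exactly when (10) is. Fact 2.3(a) completes the proof. $\square$

### C. Neural ordinary differential equations with constant inputs

Undecidability still leaves room for a search over certificates that succeeds whenever the property holds. We now exclude this for contractivity under every constant input, which is the freedom in the controller bias emphasized in [1]. The contraction constants may depend on the input.

The construction uses resonance to test whether parameters are integers. Let $Q$ be an integer polynomial in nine variables, and let $s\ge\max\{2,\deg Q\}$ be even. For $0<\delta<1$ and $p\in\mathbb R^9$ with $|p_j|\le1/\delta$, put $\varrho=1-\delta^2$ and $\kappa=\delta^{s+4}$. On $y=(z_0,\dots,z_9)\in\mathbb C^{10}$, define the field $F_{p,\delta}$ by
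$$\begin{aligned}\dot z_0&=(a+\mathrm i\omega/2)z_0,\\ \dot z_j&=\omega(\mathrm ip_j-\kappa)z_j+\kappa\bar z_0(z_0-\varrho\bar z_0)-\delta^{s+10}z_j,\qquad j\ge1,\end{aligned}$$
where
$$\omega=|\bar z_0-\varrho z_0|^2,\qquad a=1-8(|z_0|^2-1)^2-2\sum_{j\ge1}(|z_j|^2-1)^2-2Q(p)^2.$$
There is an absolute constant $R_1\ge10$ such that $a+2\sum_{j\ge1}|z_j|\le-1$ for $\|y\|\ge R_1$. Consequently,
$$y^\top F_{p,\delta}(y)\le-\delta^{s+10}\|y\|^2\qquad(\|y\|\ge R_1). \tag{15}$$

**Lemma 3.7.** Let $N=2s+24$. There is a computable $\delta_1>0$ such that the following holds for $\delta\le\delta_1$. Suppose $E$ is smooth and $\|E\|,\|DE\|\le\delta^N$ on the ball $\|y\|\le R_1$. Then this ball is forward invariant for $F_{p,\delta}+E$, and:

(i) if $Q$ has no zero in $\mathbb N^9$, an equilibrium with Hurwitz Jacobian attracts the ball;

(ii) if $p\in\mathbb N^9$ and $Q(p)=0$, some trajectory in the ball does not converge.

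*Proof.* Invariance follows from (15). Call $1/2\le|z_0|^2\le3/2$ the *band*. Outside it, $a\le-1$. Inside it, $\omega\ge\delta^4/2$, and $\theta=2\arg z_0$ satisfies $\dot\theta=\omega+O(\delta^N)$.

The forcing of $z_j$ equals $\omega\kappa/(1-\varrho e^{\mathrm i\theta})$. The corresponding periodic response is
$$z_j^*(\theta)=\sum_{n\ge0}\frac{\kappa\varrho^ne^{\mathrm in\theta}}{\kappa+\mathrm i(n-p_j)},\qquad \Big|\frac{dz_j^*}{d\theta}\Big|\le\delta^{-4}. \tag{16}$$
The terms with $|n-p_j|\ge\delta^s$ contribute at most $\kappa\delta^{-s}/(1-\varrho)=\delta^2$.

The error $e_j=z_j-z_j^*(\theta)$ satisfies $\dot e_j=\omega(\mathrm ip_j-\kappa)e_j+O(\delta^{s+10})$. While the trajectory stays in the band,
$$|e_j(t)|\le e^{-\delta^{s+8}t/2}|e_j(0)|+O(\delta^2). \tag{17}$$

(i) Suppose a trajectory eventually stays in the band. If some $p_j$ is at least $\delta^s$ from $\mathbb N$, then (16) and (17) eventually give $|z_j|=O(\delta^2)$. Otherwise, $p$ is within $\delta^s$, coordinatewise, of some $n\in\mathbb N^9$, and $|Q(p)|\ge|Q(n)|-O(\delta)\ge1-O(\delta)$. In both cases $a\le-1/2$ eventually. This forces the trajectory out of the band, a contradiction.

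Every trajectory therefore reaches $|z_0|^2<1/2$. From then on,
$$\tfrac d{dt}|z_0|\le-|z_0|+\delta^N,\qquad \tfrac d{dt}|z_j|\le-\delta^{s+10}|z_j|+2|z_0|^2+\delta^N.$$
Thus $\limsup\|y\|=O(\delta^{s+14})$, and the trajectory enters the ball of radius $\delta^{s+13}$.

The nonlinear terms of $F_{p,\delta}$ have coefficients $O(1/\delta)$. On this small ball, the perturbed Jacobian therefore differs from $\operatorname{diag}(a(0)I_2,-\delta^{s+10}I_{18})$ by $O(\delta^{s+12})$. Its symmetric part is at most $-\frac12\delta^{s+10}I$. Since $\|E(0)\|\le\delta^N$, the small ball is invariant. It contains a unique equilibrium, which attracts it and has Hurwitz Jacobian.

(ii) Now $|z_j^*|=\varrho^{p_j}+O(\delta^2)=1+O(\delta)$. Start with $z_0=1$ and all $e_j=0$. By (17), $a=1-8(|z_0|^2-1)^2+O(\delta)$ while the trajectory is in the band. Hence $|z_0|$ increases at $|z_0|^2=1$ and decreases at $|z_0|^2=3/2$. The trajectory stays between these levels, with $\dot\theta\ge\delta^4/4$, and cannot converge. $\square$

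**Theorem 3.8.** From $Q$ one can compute a system (1) with $A=-I$, forty states and ten inputs, such that:

(i) if $Q$ has no zero in $\mathbb N^9$, the system is semiglobally contractive for every constant $u\in\mathbb R^{10}$;

(ii) otherwise, for some constant $u$ it has a bounded trajectory that does not converge.

*Proof.* For $v=(v_0,\dots,v_9)\in(0,\epsilon_2)^{10}$, set
$$\delta=\sum_{j=0}^9v_j^3,\qquad p_j=v_j/\delta-1\quad(j\ge1).$$
Then $\|v\|=O(\delta^{1/3})$, and $|p_j|\le1/\delta$ for small $\epsilon_2$. Every $p\in\mathbb N^9$ is attained: take $\delta$ small, put $v_j=(p_j+1)\delta$, and solve for $v_0>0$.

Choose $d$ odd and so large that $\delta^dF_{p,\delta}(x/\delta)$ is a polynomial in $(x,v)$. This polynomial is odd, because negating $(x,v)$ negates $\delta$ and preserves $x/\delta$, $p$ and $\delta^2$. Choose an odd $M\ge3(N+d+1)$, and put
$$P(x,v)=\delta^dF_{p,\delta}(x/\delta)-\|x\|^{M-1}x.$$
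The rational number $\epsilon_2$ is taken small enough for all estimates below.

By (15), $x^\top P\le0$ for $\|x\|\ge1$. Apply Lemma 2.4 with radius $1$, order $M$ and tolerance $2^{-M}$. For $\|x\|\le1$, the resulting network $f$ satisfies
$$\|f-P\|,\ \|Df-DP\|\le\|x\|^M+\|v\|^M.$$
Since $\|v\|^M=O(\delta^{N+d+1})$, for $R_1\delta\le\|x\|\le1$ we obtain
$$x^\top f\le-\delta^{d+s+9}\|x\|^2+\|x\|\|v\|^M<0.$$
For $\|x\|\ge1$, the same sign follows from (2). Thus, for fixed $v$, every trajectory of $\dot x=f(x,v)$ enters $\|x\|\le R_1\delta$. In that ball, $y=x/\delta$ satisfies
$$\dot y=\delta^{d-1}\big(F_{p,\delta}(y)+E(y)\big),\qquad \|E\|,\|DE\|=O(\delta^{N+1}).$$
Lemma 3.7 applies after rescaling time.

The required NODE is
$$\dot x=\lambda^{-1}f(x,v),\qquad \dot v_j=-v_j+\tfrac{\epsilon_2}2(1+\tanh\zeta_j),\qquad \dot\zeta=-\zeta+u.$$
For constant $u$, all trajectories are bounded. The pair $(v,\zeta)$ has a GAS equilibrium with Hurwitz Jacobian. As $u$ varies, its $v$-component takes every value in $(0,\epsilon_2)^{10}$.

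In case (i), Lemma 3.7 and Fact 2.3(d) show that the full system is GAS. Its Jacobian at the equilibrium is block triangular and Hurwitz, so Fact 2.2 applies. In case (ii), choose $u$ so that $p$ is a zero of $Q$ in $\mathbb N^9$, start $(v,\zeta)$ at equilibrium, and use Lemma 3.7(ii). $\square$

Call a *certificate scheme* any algorithm that receives a system and a finite string and accepts or rejects the pair. It is *sound* for a property if it accepts only systems with that property. Examples are verified LMI solutions, sum-of-squares identities, and neural Lyapunov functions accompanied by a checkable proof.

**Corollary 3.9.** For systems (1) with $A=-I$, forty states and ten inputs, semiglobal contractivity for every constant input is undecidable. For every sound certificate scheme, some system with this property has no accepted certificate.

*Proof.* Otherwise, searching through all pairs of a polynomial $Q$ and a string would enumerate exactly the polynomials with no zero in $\mathbb N^9$, by Theorem 3.8 and Fact 2.2. This contradicts Fact 2.3(b). A decision algorithm would itself be a sound scheme that misses no system. $\square$

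**Remark 3.10.** The existence of a feedback that makes (1) semiglobally contractive is also undecidable. Append an integrator $\dot\eta=u$ to (8). For a mortal machine, $u=-\eta$ works, while for an immortal machine no feedback does. This immediate consequence relies on an uncontrollable subsystem.

## IV. Illustrative examples

Two scalar building blocks show how the convergence notions used above differ.

**Example 4.1.** Consider
$$\dot\zeta=1+\tanh\zeta-2\tanh2\zeta.$$
By (7) and Fact 2.2, this NODE is semiglobally contractive. It is not contractive in all of $\mathbb R$, because its speed is bounded. Its right-hand side is negative for large $\zeta$ and tends to zero, so its derivative is positive somewhere. No constant quadratic metric, and hence no LMI of the type in [1], certifies it on large intervals.

**Example 4.2.** Taking $m=2$ in (3) gives
$$\dot x=-x+\tfrac43\tanh x-\tfrac16\tanh2x=-\tfrac8{15}x^5+O(x^7).$$
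By (3), this NODE is GAS. It is not contractive near the origin, since nonzero solutions decay like $t^{-1/4}$. As in Theorem 3.6, it yields the GAS network (11) with
$$W=\begin{bmatrix}4/3&-1/6\\8/3&-1/3\end{bmatrix}.$$
The networks of that theorem use the same cancellation of low-order terms.

## V. Conclusion

This paper has shown that the convergence properties of a NODE cannot in general be determined from its weights, even with one tanh layer and rational parameters. Semiglobal contractivity is undecidable when the linear part may be singular, and global asymptotic stability is undecidable for classical Hopfield networks. For semiglobal contractivity under all constant inputs, every sound certificate scheme is incomplete. Richer Lyapunov functions can therefore reduce the conservatism of LMI conditions for this property, but cannot eliminate it.

These are worst-case results based on exact cancellations among weights, and they make no claim about typical trained networks. Decidability of semiglobal contractivity for a single autonomous tanh network with Hurwitz linear part remains open here.

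## References

[1] H. Yin, C. De Persis, B. Jayawardhana, and S. Sánchez Escalonilla Plaza, "Neural network based control of unknown nonlinear systems via contraction analysis," arXiv:2505.16511, 2025.

[2] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

[3] J. J. Hopfield, "Neurons with graded response have collective computational properties like those of two-state neurons," *Proc. Natl. Acad. Sci. USA*, vol. 81,1984.

[4] M. Forti and A. Tesi, "New conditions for global stability of neural networks with application to linear and quadratic programming problems," *IEEE Trans. Circuits Syst. I*, vol. 42, 1995.

[5] A. Davydov, A. V. Proskurnikov, and F. Bullo, "Non-Euclidean contraction analysis of continuous-time neural networks," arXiv:2110.08298, 2021.

[6] A. Gokhale, A. V. Proskurnikov, Y. Kawano, and F. Bullo, "Contracting neural networks: Sharp LMI conditions with applications to integral control and deep learning," arXiv:2604.00119, 2026.

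[7] A. Harapanahalli, S. Coogan, and A. Davydov, "Learning certified neural network controllers using contraction and interval analysis," arXiv:2603.28011, 2026.

[8] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. Syst. Sci.*, vol. 62, 2001.

[9] M. Korda, "Stability and performance verification of dynamical systems controlled by neural networks: Algorithms and complexity," arXiv:2102.02273, 2021.

[10] J. Kilian and H. T. Siegelmann, "The dynamic universality of sigmoidal neural networks," *Inf. Comput.*, vol. 128, 1996.

[11] D. S. Graça, M. L. Campagnolo, and J. Buescu, "Computability with polynomial differential equations," *Adv. Appl. Math.*, vol. 40, 2008.

[12] R. Cardona, E. Miranda, and D. Peralta-Salas, "Turing universality of the incompressible Euler equations and a conjecture of Moore," *Int. Math. Res. Not.*, 2022.

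[13] O. Bournez, J. Cohen, and A. Wurm, "Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification," arXiv:2611.02840, 2026.

[14] C. Moore, "Unpredictability and undecidability in dynamical systems," *Phys. Rev. Lett.*, vol. 64, 1990.

[15] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theor. Comput. Sci.*, vol. 138, 1995.

[16] A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numerica*, vol. 8, 1999.

[17] N. C. A. da Costa and F. A. Doria, "Undecidability and incompleteness in classical mechanics," *Int. J. Theor. Phys.*, vol. 30, 1991.

[18] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symb. Logic*, vol. 31, 1966.

[19] J. P. Jones, "Universal Diophantine equation," *J. Symb. Logic*, vol. 47, 1982.

[20] L. Rosier, "Homogeneous Lyapunov function for homogeneous continuous vector field," *Syst. Control Lett.*, vol. 19, 1992.

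[21] P. Seibert and R. Suarez, "Global stabilization of nonlinear cascade systems," *Syst. Control Lett.*, vol. 14, 1990.

[22] V. I. Arnold, contribution to "Problems of present day mathematics," in *Mathematical Developments Arising from Hilbert Problems*, Proc. Sympos. Pure Math., vol. 28, AMS, 1976.

[23] W. Hahn, *Stability of Motion*. Springer, 1967.
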